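# What Does a Discrete Diffusion Sampler Generate? Reversing the Oracle Distance by Cavity Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a discrete diffusion sampler generate when it takes far fewer steps than there are tokens? The ELBO and the standard convergence bounds control the forward divergence KL(data‖sampler). Generative perplexity measures the reverse divergence, about which these bounds say nothing in the few-step regime. We show that the gap is real: with the exact oracle and on the order of $\sqrt L$ steps for $L$ tokens, the ancestral sampler of uniform diffusion can lose a constant fraction of $\log V$ nats per token, where $V$ is the vocabulary size. We then close the gap. Call the network at Poisson times, and hand it its previous cavity prediction, raised to a small power, as additional evidence. At the oracle, and for every data distribution, this sampler reaches reverse KL $\varepsilon$ per token in $\tilde O(\log^2 V/\varepsilon)$ calls, independently of $L$. The guarantee covers uniform noise and every hybrid of uniform and masked noise, and it tolerates a per-token model error measured along the sampler's trajectory. On binary tokens the feedback amounts to one clock per token, so uniform diffusion needs a constant number of calls where every masked sampler needs $\Omega(L/\log L)$.

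## 1 Introduction

Discrete diffusion models update many tokens with each network call. Casado Noguerales et al. (2026) identified what their training recovers. The negative ELBO exceeds the data entropy by the *Oracle Distance*, the path divergence $\mathrm{KL}(P^\star\|P^\theta)$ between the true and learned reverse processes. The standard plug-in head is optimized by the *cavity*, the distribution of a clean token given the noisy tokens at all other positions. They leave open how this continuous-time object relates to the finite-step samplers used in practice.

One obstacle is the direction of the divergence. Training and convergence theory average over true trajectories, while sample quality is an average over generated ones. If the forward KL is small in total, Pinsker's inequality connects the two. With a fixed number of steps, however, the forward KL is typically small only *per token*. The sampler then moves through states that are exponentially unlikely under the true process, and a forward bound does not constrain what happens there. This raises a basic question:

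> *Can a number of steps that does not grow with the length produce good samples from every distribution?*

It can, provided that the network is also shown its own previous prediction. We prove three results.

**(i) A reverse Oracle Distance bound.** We introduce *cavity feedback*, a modification of the ancestral sampler. With $N$ calls, its reverse path KL is $O(L/N)$ up to logarithms of the vocabulary size and noise floor, plus a prior term and a model error (Theorem 1). Nothing is assumed about the data. Length-independent guarantees follow for generative perplexity and for the fraction of invalid tokens (Corollary 1). The order $L/N$ is optimal (Proposition 2).

**(ii) An exponential advantage over ancestral sampling.** For some data, the ordinary ancestral sampler fails at the exact oracle on every grid with spacing at least $L^{-1/2}$. Cavity feedback succeeds on the same data and noise with $O(\log^2L)$ calls (Theorem 2).

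**(iii) A constant against a nearly linear number of calls.** On binary tokens, feedback requires only a uniform-diffusion model with per-token noise levels. No algorithm matches its guarantee with $o(L/\log L)$ calls to an exact masked model (Theorem 3).

## 2 Finite-step sampling and the reverse Oracle Distance

Let $q_0$ be any distribution on $\mathcal Y^L$, with $|\mathcal Y|=V\ge2$. Positions are noised independently by a continuous-time Markov chain on a finite alphabet $\mathcal Z\supseteq\mathcal Y$, with generator $R_t$ and kernels $k_{t|s}$. We write $k_t=k_{t|0}$, $q_t$ for the distribution of the noisy sequence $Z_t$, and $P^\star$ for the path distribution on a window $[t_1,t_2]$. Logarithms are natural.

**Assumption 1.** On $[t_1,t_2]$, the generator is continuous and $k_t(z|x)>0$ for all $x\in\mathcal Y$ and $z\in\mathcal Z$.

Our main example is generalized interpolating discrete diffusion (GIDD; von Rütte et al., 2025a):
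$$k_t(z|x)=(1-t)\mathbf 1\{z=x\}+t\,\omega(z),\qquad \omega=(1-\lambda)\delta_{\rm mask}+\lambda\,\mathrm{unif}(\mathcal Y),\qquad 0<\lambda\le1 .$$
Uniform diffusion is $\lambda=1$, with the mask state removed. Masked diffusion is the excluded case $\lambda=0$.

For a distribution $c$ on $\mathcal Y$, let $(ck_t)(z)=\sum_xc(x)k_t(z|x)$. The *Bayes reweighting* of $c$ at $z$ is $c(\cdot)k_t(z|\cdot)/(ck_t)(z)$. It turns the cavity of position $i$ into the denoiser $\pi_i$, the posterior of the clean token given the whole noisy sequence. The true reverse process moves position $i$ from $z^i$ to $y\neq z^i$ at rate $a_t(z^i,y|\pi_i)$, where
$$a_t(z,y|x)=R_t(y,z)\frac{k_t(y|x)}{k_t(z|x)},\qquad a_t(z,y|\pi)=\sum_x\pi(x)\,a_t(z,y|x).\tag{1}$$

**Ancestral sampling.** Given cavity predictions $c=(c_1,\dots,c_L)$, an ancestral step from $t$ to $s<t$ draws the positions independently from
$$\mathbb P(Z_s^i=y)=k_{t|s}(z_t^i|y)\,\frac{(c_ik_s)(y)}{(c_ik_t)(z_t^i)}.\tag{2}$$
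This is the exact reversal of the noising process for the product data $\prod_ic_i$. We use that reversal to fill in the path between grid points. The *ordinary ancestral sampler* recomputes the cavity at each grid point and applies (2).

Let $\widehat P$ be a sampler's path distribution given its possibly random grid. Its *reverse Oracle Distance* is
$$\mathcal K=\mathbb E_{\rm grid}\,\mathrm{KL}(\widehat P\,\|\,P^\star).$$
Let $\rho$ be the distribution of the output $Z_{t_1}$, and score it with the ideal evaluator $q_{t_1}$, so that $\log\mathrm{GenPPL}=-\frac1L\mathbb E_\rho\log q_{t_1}$. Data processing and convexity give
$$0\;\le\;\log\mathrm{GenPPL}-\frac{H(\rho)}L\;=\;\frac{\mathrm{KL}(\rho\|q_{t_1})}L\;\le\;\frac{\mathcal K}L.\tag{3}$$

> **Takeaway 1.** No sampler has a log generative perplexity below its own entropy per token. The reverse Oracle Distance bounds how far it is from that frontier.

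## 3 Cavity feedback

### 3.1 The tilted cavity

Let $w=(w_1,\dots,w_L)$ be nonnegative weights on $\mathcal Y$, with $w_i$ positive on every token that can occur at position $i$. Define the tilted data distribution $q_0^w(x)\propto q_0(x)\prod_jw_j(x^j)$. Its cavity is
$$\mu_i^\star(a\,|\,z,t;w)\;\propto\sum_{x:\,x^i=a}q_0(x)\prod_jw_j(x^j)\prod_{j\ne i}k_t(z^j|x^j).\tag{4}$$
A network with one additional soft input per position is trained toward (4) by the usual objective.

**Proposition 1 (The ELBO trains the tilted cavity).** *Fix $\sigma>0$. Given a clean sequence $x$, draw the side input $\log w_i(a)=\sigma^2\mathbf 1\{a=x^i\}+\sigma\xi_{ia}$, where the $\xi_{ia}$ are standard Gaussians independent of everything else. The negative ELBO of a plug-in head that also reads $w$ is minimized by (4).*

Below, $\mu^\theta(z,t;w)$ is any measurable head whose $i$-th output is a distribution that is positive on every token that can occur at position $i$. The oracle (4) is one such head.

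### 3.2 The sampler and its guarantee

Only two constants of the noise enter: the largest total reverse rate of one token, and the largest ratio of Bayes factors,
$$\Lambda_t=\max_{x,z}\sum_{y\ne z}a_t(z,y|x),\qquad M_t=\max_{x,x',z}\frac{k_t(z|x)}{k_t(z|x')}.$$
Fix a continuous positive function $\gamma_t\ge\Lambda_t(1+2\log M_t)$ and let $\Gamma=\int_{t_1}^{t_2}\gamma_t\,dt$. Neither depends on $L$ or on the data. For a budget $N>\Gamma$, set $\kappa=\Gamma/N$. The *cavity-feedback sampler* is as follows.

1. Draw call times from a Poisson process on $(t_1,t_2)$ with intensity $\gamma_t/\kappa$. There are $N$ of them on average.
2. Set every $c_i$ to $\mathrm{unif}(\mathcal Y)$, and draw $Z_{t_2}$ from $p^{\rm u}=\prod_i(c_ik_{t_2})$.
3. Move down the grid by ancestral steps (2). At each call time $t$, update
$$c\;\leftarrow\;\mu^\theta(Z_t,t;\,c^\kappa),\tag{5}$$
where the power is taken entrywise.
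4. Return $Z_{t_1}$.

At a call, let $\pi_i^\star$ and $\pi_i^\theta$ be the Bayes reweightings of the oracle (4) and of the head's output, both at the inputs of (5). The model error per token and per call is
$$\varepsilon_\theta=\frac1{NL}\,\mathbb E\sum_{\rm calls}\sum_{i=1}^L\mathrm{KL}(\pi_i^\star\|\pi_i^\theta).$$

**Theorem 1 (Reverse Oracle Distance).** *Under Assumption 1, for every data distribution and every head, the cavity-feedback sampler satisfies*
$$\boxed{\;\Big(1-\frac\Gamma N\Big)\,\mathcal K\;\le\;\Gamma L\Big(\frac{\log V}{N}+\varepsilon_\theta\Big)+\mathrm{KL}(p^{\rm u}\|q_{t_2}).\;}\tag{6}$$

The proof (App. A) does not assume that the cavity changes slowly. It charges the error of a stale prediction to a potential: the log-likelihood of the current state under the tilted data, corrected by a normalizing term. Between calls, the sampler accumulates KL at a rate of at most $\gamma_td_t$, where $d_t$ is the divergence between the current tilted denoiser and the stale one. At an oracle call, replacing the stale weights raises the potential by at least $\kappa d_t$, by Jensen's inequality. Calls arrive at rate $\gamma_t/\kappa$, so on average the gains cover the losses. Only boundary terms remain.

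Holding the *cavity* fixed matters twice. It makes each step an exact reversal, so that the path density telescopes. It also keeps the tilt constant while tokens jump.

**Corollary 1 (Length-independent generation).** *Consider GIDD on $[\delta,1-\delta]$ with $0<\delta<\frac12$. One may take*
$$\gamma_t=\frac{1+2\log\frac V{\lambda\delta}}{t(1-t)},\qquad\text{so that}\qquad\Gamma\le2\log\tfrac1\delta\,\Big(1+2\log\tfrac V{\lambda\delta}\Big).$$
*Let $N\ge2\Gamma$, fill any remaining masks with uniform tokens, and call the result $X\sim\rho$. Let $p_\delta$ be the data with each token replaced by a uniform one with probability $\delta$, and put*
$$\varepsilon=2\Gamma\Big(\frac{\log V}N+\varepsilon_\theta\Big)+2\delta\Big(2+\log\frac1\lambda\Big).$$

*(a) $\mathrm{KL}(\rho\|p_\delta)\le\varepsilon L$. Equivalently, $\mathrm{GenPPL}\le e^{\varepsilon}e^{H(\rho)/L}$ under the evaluator $p_\delta$.*

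*(b) The expected Hamming distance from $X$ to the support of $q_0$ is at most $(\varepsilon+2\delta)L$.*

*(c) Suppose $\log\mathbb E_{q_0}e^{s(f-\mathbb E_{q_0}f)}\le CLs^2/2$ for all $s>0$ and all $f$ that are 1-Lipschitz in Hamming distance. Then $X$ can be coupled with a data sample so that the expected fraction of differing tokens is at most $(1+C/2)\sqrt\varepsilon+2\delta$.*

The calls are thus spread uniformly in log signal-to-noise ratio. For uniform diffusion at the oracle, a target $\varepsilon\le\frac12$ is met with $\delta=\varepsilon/8$ and
$$N=\frac{4\Gamma\log V}{\varepsilon}=O\Big(\frac1\varepsilon\,\log\frac1\varepsilon\,\log\frac V\varepsilon\,\log V\Big).$$
The error $\varepsilon_\theta$ is measured on the sampler's own states. It can be replaced by an exponential moment of the error under the noising process (Corollary A.1).

**Proposition 2 (The rate is optimal).** *Let the data consist of $L/2$ independent pairs of equal fair bits, under uniform diffusion on $[\delta,1-\delta]$. Consider any sampler that draws its grid in advance, takes $N+1$ steps on average, and at each step draws the positions independently given the past. Then $\mathcal K\ge(1-2\delta)^2L/(128(N+1))$.*

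> **Takeaway 2.** Feedback of strength $O(1/N)$ pays for the factorization error of ancestral sampling. At the oracle, every distribution can be generated near the quality–entropy frontier in a number of calls that is independent of its length.

## 4 Sampling without feedback

### 4.1 The ordinary ancestral sampler

**Theorem 2 (Ancestral sampling can fail at the oracle).** *Fix $\delta\in(0,\frac18]$ and consider uniform diffusion with $V=L^8$. For every large $L$ there is a data distribution with the following property. Let $s_0>\dots>s_N=\delta$ be any grid with $s_0\in[\frac34,1)$ and all gaps at least $L^{-1/2}$. Started from uniform noise at $s_0$, the ordinary ancestral sampler with the exact cavity satisfies*
$$\mathrm{KL}(\rho\|p_\delta)\ge\tfrac1{24}\,L\log V.$$
*The same bound holds for the sampler of §3.2 with $c^\kappa$ replaced by constant weights, whenever $N\to\infty$ and $N\le L^{1/5}$.*

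On these data, Corollary 1 gives $\mathrm{KL}(\rho\|p_\delta)\le5\delta L$ with $O_\delta(\log^2L)$ calls. By the last sentence of the theorem, randomizing the grid does not account for this difference.

The data are a mixture of increasingly rare components, each of which requires many positions to agree on one symbol. A parallel step proposes different symbols at these positions. The oracle then explains the disagreement by the next component, which tolerates it but requires agreement on a new symbol. This repeats at every step, so the sampler never corrects its mistakes.

### 4.2 Uniform against masked diffusion

For $V=2$, any positive vector on $\mathcal Y$ is proportional to a uniform-diffusion Bayes factor $k_{t'}(z'|\cdot)$, for some letter $z'$ and time $t'\in(0,1]$. Apply this to the combined evidence $w_j(\cdot)k_t(z^j|\cdot)$ at each position. (Weights on tokens that cannot occur are irrelevant and may be made positive.) The tilted denoiser is then an ordinary denoiser with a separate noise level at each position, and dividing out the Bayes factor gives (4). Models with per-token noise levels are already trained at scale (von Rütte et al., 2025b).

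On bits, an exact model of this kind therefore reaches reverse KL $\varepsilon L$ in $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ calls. Per-token clocks add nothing to a masked model, whose posterior does not depend on time. A call to an exact masked model takes a partial assignment $x^A$ and returns, for every $i$, the distribution of $x^i$ given $x^{A\setminus\{i\}}$.

**Theorem 3 (Masked models need nearly linearly many calls).** *There is a constant $c_0>0$ with the following property. Consider any randomized adaptive algorithm making $o(L/\log L)$ calls to an exact masked model. For every large $L$, some full-support distribution on $\{0,1\}^L$ gives $\mathrm{KL}(\rho\|p_\delta)\ge c_0L$ for all $\delta\le\frac18$.*

> **Takeaway 3.** An exact cavity does not by itself make the ancestral sampler self-correcting. The ability to read weak evidence changes the worst-case number of calls from polynomial to polylogarithmic, and on bits to a constant.

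## 5 Related work

We build on Casado Noguerales et al. (2026) for the path formulation, the cavity, the prior $p^{\rm u}$, and the reading of an ancestral step as a process with frozen context. Gourevitch et al. (2026) independently identified the cavity as the plug-in optimum for uniform diffusion.

Finite-step theory mostly bounds forward KL or total variation. Sharp results, governed by dependence measures such as the dual total correlation, are known for masking (Li and Cai, 2025; Chen, Cong and Li, 2025; Lavenant and Zanella, 2025; Dmitriev et al., 2026a) and for non-absorbing noise (Dmitriev et al., 2026b; Wainwright, 2026; Chen and Wang, 2026). These measures grow linearly in $L$ even for Markov chains. Chen and Wang (2026) also separate masked from uniform and Gaussian diffusion on random empirical measures.

The closest length-independent result is that of Feng et al. (2025), who bound the generative perplexity of masked diffusion for $n$-gram languages. In continuous space, Yang and Wibisono (2022) bound the reverse KL under smoothness and a log-Sobolev inequality, with an exponential-moment condition on the score error like ours. To our knowledge, Theorem 1 is the first bound on the per-token reverse KL that is independent of the length and holds for all data.

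Feeding predictions back is an established heuristic. Update (5) has the form of *reinforcement* in message passing (Chavas et al., 2005; Braunstein and Zecchina, 2006). It also resembles self-conditioning (Chen, Zhang and Hinton, 2023) and its discrete variants (Jo et al., 2025; Hersche et al., 2025), although our head is trained to treat the soft input as evidence. Anari et al. (2023) use tilted marginals for parallel sampling.

Several proof devices are classical. The gain at a call is the ascent inequality of the concave–convex procedure (Yuille and Rangarajan, 2003). Poisson times see time averages (Wolff, 1982), and randomized step times have been used in sampling and optimization (Shen and Lee, 2019; Even et al., 2021). Corollary 1(c) is the transport argument of Marton (1996) and Bobkov and Götze (1999). Theorem 3 adapts the hidden-code constructions of Anari et al. (2024) and Chen, Cong and Li (2025) to a per-token criterion.

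## 6 Conclusion

A number of steps independent of the length suffices for near-optimal generative perplexity on every distribution, once the sampler can feed its cavity back as weak evidence. Without feedback, ancestral sampling can fail even at the oracle.

The result has limits. It asks for accuracy on the states the sampler visits, and we do not derive this from a small average training loss. A small per-token reverse KL implies neither coverage of every mode nor exact validity of the whole sequence. The constants are conservative: uniform diffusion with $V=50{,}257$ and $\delta=10^{-3}$ gives $\Gamma\approx500$. Theorem 2 uses a large vocabulary and excludes very short steps, so whether feedback is needed at fixed $V$ remains open.

**Reproducibility statement.** This work is theoretical and reports no experiments. Apps. A and B contain all proofs.

## A The reverse Oracle Distance bound

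We use the compensation formula (Brémaud, 1981). If a point process has intensity $\iota_t$ and $f_t$ is predictable and either nonnegative or bounded, then the expected sum of $f$ over the points equals $\mathbb E\int\iota_tf_t\,dt$. All intensities below are bounded. "Predictable" and "before" refer to the order of sampling, in which $t$ decreases.

### A.1 From rate mismatch to denoiser mismatch

Let $\Phi(a,b)=a\log\frac ab-a+b$, with $\Phi(0,b)=b$.

**Lemma A.1.** *For all distributions $v,\pi$ on $\mathcal Y$, all $z\in\mathcal Z$ and all $t\in[t_1,t_2]$,*
$$\sum_{y\ne z}\Phi\big(a_t(z,y|v),\,a_t(z,y|\pi)\big)\le\gamma_t\,\mathrm{KL}(\pi\|v).$$

*Proof.* For $u>0$,
$$u\log u-u+1\le(1+\log^+u)(u-1-\log u).\tag{A.1}$$
Indeed, for $u\ge1$ the right side minus the left is $2(u-1-\log u)-\log^2u$. This is nonnegative because $e^s\ge1+s+s^2/2$ for $s\ge0$. For $u=e^{-2s}\le1$ the difference is $2(u-1)-(u+1)\log u=2(u+1)(s-\tanh s)\ge0$.

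Abbreviate $a_y(\cdot)=a_t(z,y|\cdot)$, and discard the $y$ with $R_t(y,z)=0$, which contribute nothing. By (1), the values $a_y(x)$ for different $x$ are within a factor $M_t^2$ of each other. Hence $u=a_y(v)/a_y(\pi)\le M_t^2$, and multiplying (A.1) by $a_y(\pi)$ gives
$$\Phi(a_y(v),a_y(\pi))\le(1+2\log M_t)\,\Phi(a_y(\pi),a_y(v)).$$
The function $\Phi$ is jointly convex and 1-homogeneous, so
$$\Phi(a_y(\pi),a_y(v))\le\sum_xa_y(x)\,\Phi(\pi(x),v(x)).$$
Now sum over $y$, using $\Phi\ge0$, $\sum_ya_y(x)\le\Lambda_t$, and $\sum_x\Phi(\pi(x),v(x))=\mathrm{KL}(\pi\|v)$. ∎

### A.2 Proof of Theorem 1

We may assume $\varepsilon_\theta<\infty$. For a held cavity $c$, define the positive functions
$$m_t(z;c)=\prod_i(c_ik_t)(z^i),\qquad g_t(z;c)=\sum_xq_0(x)\prod_ic_i(x^i)^\kappa\,k_t(z^i|x^i),$$
and the potential
$$G=\log g_t(Z_t;c)-\kappa\log m_t(Z_t;c).$$
Let $\Pi$ be the distribution of $x$ proportional to the summand of $g_t(Z_t;c)$, and let $\pi_i$ be its marginals. By (4), $\pi_i$ is the Bayes reweighting of $\mu_i^\star(\cdot|Z_t,t;c^\kappa)$. Let $v_i$ be the Bayes reweighting of $c_i$ at $Z_t^i$, and put
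$$d_t=\sum_i\mathrm{KL}(\pi_i\|v_i).$$

*Step 1: the path density.* Fix the grid and one of its intervals $[s,t]$. Given $Z_t$, both reverse path distributions on $[s,t]$ are reweightings of the same forward path measure out of $Z_s$. By Bayes' rule the weights are $m_s(Z_s;c)/m_t(Z_t;c)$ for the sampler and $q_s(Z_s)/q_t(Z_t)$ for $P^\star$. Define
$$W=\sum_{\text{intervals }[s,t]}\big[\log m_s(Z_s;c)-\log m_t(Z_t;c)\big],$$
with $c$ the cavity held on each interval. The factors for $P^\star$ telescope, so
$$\mathcal K=\mathbb E\big[\log p^{\rm u}(Z_{t_2})+W-\log q_{t_1}(Z_{t_1})\big].\tag{A.2}$$
All terms are integrable, since $k_t$ is bounded below and the number of intervals has finite mean.

*Step 2: between calls.* For fixed $c$, both $g_t$ and $m_t$ solve the forward Kolmogorov equation of the sequence. Consider the move $z\to z'$ that changes $z^i$ to $y$. By (1),
$$R_t(y,z^i)\frac{g_t(z';c)}{g_t(z;c)}=a_t(z^i,y|\pi_i)=:a^g,\qquad R_t(y,z^i)\frac{m_t(z';c)}{m_t(z;c)}=a_t(z^i,y|v_i)=:a^m.$$
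The sampler makes this move at rate $a^m$, and the move changes $\log(g/m)$ by $\log(a^g/a^m)$. The diagonal terms of the two Kolmogorov equations cancel, so $\partial_t\log(g/m)=\sum_{\rm moves}(a^g-a^m)$. As $t$ decreases, $\log(g/m)$ therefore has drift
$$\sum_{\rm moves}\Big(a^m-a^g+a^m\log\frac{a^g}{a^m}\Big)=-\sum_{\rm moves}\Phi(a^m,a^g)\ge-\gamma_td_t,$$
by Lemma A.1. The rates and the increments $\log(a^g/a^m)$ are bounded uniformly in $c$. Hence the total change $U$ of $\log(g/m)$ over all intervals is integrable, and compensation gives
$$\mathbb E\,U\ge-\mathbb E\int_{t_1}^{t_2}\gamma_td_t\,dt.\tag{A.3}$$

*Step 3: at a call.* Suppose $c$ is replaced by $c'$, whose Bayes reweightings are $\pi_i^\theta$. The factors $k_t(Z_t^i|x^i)$ cancel in the ratio $\pi_i^\theta(x^i)/v_i(x^i)$. With $\Pi$, $\pi_i=\pi_i^\star$, $v_i$ and $d_t$ evaluated just before the call, the potential therefore changes by
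$$\log\mathbb E_{x\sim\Pi}\prod_i\Big(\frac{\pi_i^\theta(x^i)}{v_i(x^i)}\Big)^{\kappa}\;\ge\;\kappa\sum_i\mathbb E_{\pi_i}\log\frac{\pi_i^\theta}{v_i}\;=\;\kappa d_t-\kappa\sum_i\mathrm{KL}(\pi_i^\star\|\pi_i^\theta).$$
The inequality is Jensen's. Let $J$ be the sum of these changes. Calls have intensity $\gamma_t/\kappa$ and $\kappa N=\Gamma$, so compensation gives
$$\mathbb E\,J\ge\mathbb E\int_{t_1}^{t_2}\gamma_td_t\,dt-\Gamma L\varepsilon_\theta.\tag{A.4}$$

*Step 4: the endpoints.* At the start, $c_i\equiv1/V$, so
$$G_{\rm start}=-\kappa L\log V+\log q_{t_2}(Z_{t_2})-\kappa\log p^{\rm u}(Z_{t_2}).$$
For every $c$ we have $c_i(x^i)/(c_ik_t)(z^i)\le1/k_t(z^i|x^i)$. With concavity of $u\mapsto u^{1-\kappa}$, this gives
$$\frac{g_t(z;c)}{m_t(z;c)^\kappa}\le\sum_xq_0(x)\Big(\prod_ik_t(z^i|x^i)\Big)^{1-\kappa}\le q_t(z)^{1-\kappa}.$$
Thus $G_{\rm end}\le(1-\kappa)\log q_{t_1}(Z_{t_1})$.

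*Step 5: assembly.* Since $G=\log(g/m)+(1-\kappa)\log m$,
$$G_{\rm end}-G_{\rm start}=(1-\kappa)W+U+J.$$
By Step 4, $J$ is bounded above by an integrable variable, so the integral in (A.4) has finite expectation. Adding (A.3) and (A.4) gives $\mathbb E[U+J]\ge-\Gamma L\varepsilon_\theta$. Inserting the endpoint values,
$$(1-\kappa)\,\mathbb E\big[W-\log q_{t_1}(Z_{t_1})\big]\le\kappa L\log V+\Gamma L\varepsilon_\theta+\mathbb E\big[\kappa\log p^{\rm u}(Z_{t_2})-\log q_{t_2}(Z_{t_2})\big].$$
Add $(1-\kappa)\mathbb E\log p^{\rm u}(Z_{t_2})$ to both sides and use (A.2). The result is (6). ∎

### A.3 Training and consequences

*Proof of Proposition 1.* Given $x$, the vector $\log w_i$ is Gaussian with mean $\sigma^2e_{x^i}$ and covariance $\sigma^2I$. Its density is $w_i(x^i)$ times a function of $w_i$ alone. The clean sequence therefore has distribution $q_0^w$ given $w$. For any data distribution, the plug-in negative ELBO is minimized by its cavity (Casado Noguerales et al., 2026, Theorem 2). Apply this conditionally on $w$. ∎

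*Proof of Corollary 1.* For GIDD, $R_t(y,z)=\omega(z)/(1-t)$ for $y\ne z$, and $k_t(z|x)\ge t\omega(z)$. Hence $\Lambda_t\le1/(t(1-t))$. Also $M_t\le V/(\lambda\delta)$, since the Bayes factor of the mask is constant. This justifies $\gamma_t$, and integration gives the bound on $\Gamma$.

For the prior term, convexity of KL reduces the problem to a fixed clean sequence. The mask has the same probability under both distributions, so
$$\frac{\mathrm{KL}(p^{\rm u}\|q_{1-\delta})}L\le\big(\delta+(1-\delta)\lambda\big)\log\Big(1+\frac\delta{(1-\delta)\lambda}\Big)\le\delta\log\frac2\lambda+\delta\le\delta\Big(2+\log\frac1\lambda\Big).$$
Filling the masks maps $q_\delta$ to $p_\delta$. Part (a) follows from (3), (6) and data processing.

For the other parts we use the variational inequality $\mathbb E_\rho f\le\mathrm{KL}(\rho\|p_\delta)+\log\mathbb E_{p_\delta}e^f$. The number $B$ of replaced tokens under $p_\delta$ is independent of the clean sequence, and $\log\mathbb Ee^{sB}\le2s\delta L$ for $0<s\le1$. The distance to the support is at most $B$, which proves (b).

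For a 1-Lipschitz $f$, the same inequality applied to $s(f-\mathbb E_{q_0}f)$ gives
$$\mathbb E_\rho f-\mathbb E_{q_0}f\le L\big(\varepsilon/s+Cs/2+2\delta\big).$$
Take $s=\sqrt\varepsilon$ and use Kantorovich duality to obtain (c). For $\varepsilon>1$ the claim is trivial. ∎

**Corollary A.1 (Model error under the noising process).** *Let $e_t(z)$ be a measurable bound on $\sum_i\mathrm{KL}(\pi_i^\star\|\pi_i^\theta)$ at $(z,t)$, valid for all weights the sampler can produce. Put $\Xi=\sup_t\log\mathbb E_{q_t}\exp(4\Gamma e_t)$. If $N\ge2\Gamma$, then*
$$\mathcal K\le\frac{4\Gamma L\log V}N+4\,\mathrm{KL}(p^{\rm u}\|q_{t_2})+\Xi.$$

*Proof.* The sampler's marginal $\rho_t$ at time $t$ satisfies $\mathrm{KL}(\rho_t\|q_t)\le\mathcal K<\infty$. The variational inequality gives $\mathbb E\,e_t(Z_t)\le(\mathcal K+\Xi)/(4\Gamma)$. By compensation, $\Gamma L\varepsilon_\theta\le\int\gamma_t\,\mathbb E\,e_t(Z_t)\,dt\le(\mathcal K+\Xi)/4$. Substitute this into (6). ∎

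## B Lower bounds

We use the standard inequality
$$\mathrm{KL}(\rho\|p)\ge\rho(E)\log\frac1{p(E)}-\log2,\tag{B.1}$$
valid for every event $E$. Throughout, $\alpha_t=1-t$.

### B.1 Proof of Proposition 2

Consider one pair and a step from $t$ to $s$ of length $h$. A bit flips over this step with probability $f=h/(2\alpha_s)\le\frac12$. The pair has distribution $q_s(00)=q_s(11)=(1+\alpha_s^2)/4$ and $q_s(01)=q_s(10)=(1-\alpha_s^2)/4$. Its true reverse kernel from $z$ is
$$P(y^1,y^2)=k_{t|s}(z^1|y^1)\,k_{t|s}(z^2|y^2)\,q_s(y)/q_t(z).$$
The entrywise square root $\sqrt P$ is a $2\times2$ matrix of Frobenius norm one. Since $q_t(z)\le\frac12$,
$$|\det\sqrt P|=\frac{f(1-f)\,\alpha_s^2}{2q_t(z)}\ge\frac{h\alpha_s}4.$$
Its smaller singular value is therefore at least $h\alpha_s/4$. The square root of a product distribution $r$ has rank one, so
$$\mathrm{KL}(r\|P)\ge\|\sqrt r-\sqrt P\|_F^2\ge h^2\alpha_s^2/16.$$
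By the chain rule these terms add over pairs and steps. On any grid, $\sum h\alpha_s\ge\int_\delta^{1-\delta}\alpha_t\,dt=(1-2\delta)/2$. For a grid of $n$ steps, Cauchy–Schwarz gives a total of at least $(1-2\delta)^2L/(128n)$. Average over the grid using Jensen's inequality. ∎

### B.2 Proof of Theorem 2

**The data.** Put $S=L^3$ and $\eta=1/(2L)$. Identify $L^4$ of the $V=L^8$ tokens with pairs $(j,a)$, consisting of a *level* $j\le L$ and a *symbol* $a\le S$. Call these tokens *marked* and the others *blank*.

Draw a component $j\le L$ with probability proportional to $L^{-3j}$, and a uniform symbol $a$. Given $(j,a)$, the positions are independent. For each $l<j$, a position has level $l$ and a fresh uniform symbol with probability $\eta$. With the remaining probability $b_j\ge\frac12$, it equals $(j,a)$. Let $\nu_j$ be the distribution of one position given $j$.

Call a noisy sequence *$n$-regular* if its marked tokens are pairwise distinct, all have level below $n$, and each level $1,\dots,n-1$ occurs at least four times.

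**Lemma B.1.** *Let $z$ be $n$-regular with $n\le\sqrt L$, and suppose $n=1$ or $\alpha_t\ge L^{-1/2}$. Then the exact cavity satisfies $c_i\ge(1-O(L^{-3}))\,\nu_n$ entrywise at every position, with an absolute implied constant.*

*Proof.* It suffices to show that component $n$ has posterior probability $1-O(L^{-3})$ given $z^{-i}$, and that the posterior of $a$ in that component is uniform.

Put $r=\alpha_tV/t$ and $u=1+r\eta/S$. After division by $t/V$, a position holding $y$ has likelihood $1+r\,\mathbb P(\text{clean token}=y\,|\,j,a)$. Blank positions contribute one. Let $z^{-i}$ contain $m_l$ tokens of level $l$, and $m$ marked tokens in all.

For $j\ge n$, the likelihood is $u^m$ for every $a$. So $a$ remains uniform, and the posterior odds of $j$ against $n$ are $L^{-3(j-n)}$. This settles $n=1$.

Now let $j<n$, so that $u\ge L^{7/2}/2$. A token of level below $j$ contributes $u$, and one of level above $j$ contributes one. The tokens of level $j$ have distinct symbols, so averaging over $a$ gives them the joint factor
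$$1+m_jrb_j/S\le2L^2u.$$
Each $m_l$ with $l<n$ is at least three. The odds of $j$ against $n$ are therefore at most
$$L^{3(n-j)}\cdot2L^2\,u^{\,1-3(n-j)}\le2L^2u\,(L^3/u^3)^{n-j}.$$
Their sum over $j<n$ is $O(L^5/u^2)=O(L^{-2})$. If each $m_l$ is at least four, the same computation gives $O(L^5/u^3)=O(L^{-5})$.

To cover the case $m_l\geq 3$, we keep the factor $m_j$ rather than bounding it by $L$. Since $1+m_jrb_j/S\le2Lm_ju$, and $m_ju^{-m_j}\le3u^{-3}$ for $m_j\ge3$ and $u\ge2$, the odds are at most $6Lu\,(L^3/u^3)^{n-j}$. Their sum is $O(L^4/u^2)=O(L^{-3})$, as required. ∎

**One step.** Consider step $n$, from $t=s_{n-1}$ to $s=s_n$, at an $n$-regular state. The assumptions on the grid give $n\le N\le\sqrt L$, and $\alpha_t\ge L^{-1/2}$ for $n\ge2$. So Lemma B.1 applies.

A blank token has cavity probability zero. By (2), a blank position moves to a marked token $y$ with probability
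$$\frac{t-s}t\,c_i(y)+\frac{(t-s)s}{\alpha_stV},$$
and the last term is at most $1/V$. A marked token $z^i$ has $c_i(z^i)\ge\eta/(2S)$. By (2), it changes with probability at most
$$\frac1{V\alpha_tc_i(z^i)}\le4L^{-7/2}.$$

Identify all blank tokens with one another. Up to total variation $O(L^{-3})$ per position, step $n$ is then the following *ideal step*. Marked tokens stay, and each blank position independently receives a draw from $\nu_n$ with probability $(t-s)/t$.

**The trajectory.** The initial uniform noise is entirely blank except with probability at most $L^5/V$. In the ideal process started from blanks, positions are independent. Each is filled at step $n$ with probability $(s_{n-1}-s_n)/s_0\ge L^{-1/2}$, and it then has level $n$ with probability at least $\frac12$. Thus step $n$ creates at least four tokens of level $n$, except with probability $e^{-\Omega(\sqrt L)}$. All symbols are distinct except with probability at most $L^2/S$.

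With probability $1-o(1)$, the ideal state before step $n$ is therefore $n$-regular for every $n$. Coupling the two processes step by step adds a failure probability of $O(NL\cdot L^{-3})=o(1)$.

In the ideal process, each position is eventually filled with probability $1-\delta/s_0\ge\frac56$, always at a level of at most $N\le\sqrt L$. Hence $\rho(E)=1-o(1)$, uniformly over the grids, where
$$E=\{z:\ z\text{ contains at least }3L/4\text{ distinct tokens of level at most }\sqrt L\}.$$

**The divergence.** Under $p_\delta$ and given $(j,a)$, positions are independent. Each holds a token of level at most $\sqrt L$, other than $(j,a)$, with probability at most $\eta\sqrt L+S\sqrt L/V\le L^{-1/2}$. The event $E$ requires at least $3L/4-1$ such positions, so
$$p_\delta(E)\le2^L\,L^{-(3L/4-1)/2}.$$
By (B.1), for large $L$,
$$\mathrm{KL}(\rho\|p_\delta)\ge\big(\tfrac38-o(1)\big)L\log L\ge\tfrac1{24}L\log V.$$

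**The Poisson grid.** Until the first call the held cavity is uniform, so the state remains uniform noise. For fixed $\delta$, the call intensity of Corollary 1 lies between two positive multiples of $N$. The first call is therefore at a time of at least $\frac34$, except with probability $e^{-\Omega(N)}$. Some subsequent gap is shorter than $L^{-1/2}$ with probability $O(N^2L^{-1/2})=o(1)$. So again $\rho(E)=1-o(1)$, and the same bound follows. ∎

### B.3 Proof of Theorem 3

Draw an integer $d$ uniformly from $[L/4,L/2]$, a uniform matrix $T\in\mathbb F_2^{L\times d}$, and a uniform vector $b\in\mathbb F_2^L$. Let $\mathcal C=b+T\,\mathbb F_2^d$ and
$$q_0=(1-2^{-L})\,\mathrm{unif}(\mathcal C)+2^{-L}\,\mathrm{unif}(\mathbb F_2^L).$$
Run the algorithm against a model that always answers with fair bits. Its queries and its output $X^\circ$ are then independent of $(d,T,b)$. Put $m=\lceil4\log_2L\rceil$ and consider one of these queries, $x^A$.

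- If $|A|\le d-m$, then for each $i$ the rows of $T$ indexed by $A\cup\{i\}$ are linearly independent, except with probability at most $2^{1-m}$. Both parts of $q_0$ are then uniform on these positions, so the true answer at $i$ is a fair bit.
- If $|A|\ge d+m$, then for each $i$ the assignment $x^{A\setminus\{i\}}$ agrees with a word of $\mathcal C$ with probability at most $2^{1-m}$. Otherwise only the uniform part of $q_0$ contributes, and the true answer is again a fair bit.
- The remaining case, $\big||A|-d\big|<m$, has probability $O(m/L)$.

Each query therefore has a true answer other than fair bits with probability $O(\log L/L)$. With probability $1-o(1)$ this happens for no query, and then the real run also outputs $X^\circ$.

Let $h_2$ be the binary entropy in bits, so that $h_2(1/10)<\frac12$. The probability that $X^\circ$ lies within distance $L/10$ of $\mathcal C$ is at most $2^{L/2}\,2^{(h_2(1/10)-1)L}=o(1)$. Some choice of $(d,T,b)$ thus has $\rho(E)=1-o(1)$, where $E$ is the set of words farther than $L/10$ from $\mathcal C$.

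For $\delta\le\frac18$, the smoothing in $p_\delta$ flips each bit with probability at most $\frac1{16}$. Hoeffding's inequality gives
$$p_\delta(E)\le2^{-L}+\exp\big(-2(\tfrac1{10}-\tfrac1{16})^2L\big).$$
The claim follows from (B.1). ∎
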